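\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lin}{lin}

\title{Random Shadows Are Dominated by Coordinate Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the random shadows of a fixed polytope, in every target dimension, by its shadows on coordinate subspaces. Among $d$-dimensional $0/1$-polytopes, the expected number of vertices of a uniformly random $r$-dimensional shadow is maximized by cubes, and only by cubes, for all $2\le r\le d$. For general polytopes, our bound depends only on the dimension and on the number of values taken by each coordinate. The same comparison for volumes proves the conjectured extension of the Betke--McMullen inequality to all intrinsic volumes, together with its equality case. Finally, we show that a random planar shadow of a $0/1$-polytope in $\R^n$ has $O(n)$ vertices with high probability, and we determine the order of the exponent in the worst-case tail.
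\end{abstract}

\maketitle

\section{Introduction}

The image of a polytope under a linear map to $\R^r$ is called an $r$-dimensional shadow. Planar shadows govern the running time of the shadow vertex simplex method \cite{Borgwardt,ST,KS} and give lower bounds in monotone algebraic complexity \cite{HY}. Shadows of higher dimension arise in low rank optimization \cite{KN}, compressed sensing \cite{DT}, and geometric tomography \cite{BM}. Tomography asks for the volume of a shadow, and the other subjects ask for its number of vertices.

Even a $0/1$-polytope can have a planar shadow with exponentially many vertices \cite{KRSZ}. Black and Criado \cite{BC} showed that random planar shadows of a fixed polytope behave much better. Following Kelner and Spielman \cite{KS}, they divide the perimeter of the shadow by the typical length of an edge. For lattice polytopes in $[0,k]^n$, this gives $O(nk)$ vertices in expectation. Kelner and Nikolova \cite{KN} had earlier proved polynomial bounds for perturbed projections of integral polytopes to any fixed dimension. Both arguments are metric, since they need the faces of the polytope to be large. We instead compare a random shadow directly with the shadows on coordinate subspaces. The comparison needs no metric hypothesis, and it is exact for boxes.

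Throughout, a \textbf{uniformly random $r$-dimensional shadow} of $P\subseteq\R^n$ is its orthogonal projection to a uniformly random $r$-dimensional subspace. Up to a linear isomorphism it is $GP$, where $G$ is an $r\times n$ matrix of independent standard Gaussians.

\begin{theorem}\label{thm:vertices}
Let $P\subseteq\R^n$ be a $d$-dimensional polytope such that each coordinate takes at most $k+1$ values on the vertices of $P$. For $1\le r\le d$, the number $s$ of vertices of a uniformly random $r$-dimensional shadow of $P$ satisfies
\[
\E[s]\le 2\sum_{\substack{0\le j\le r-1\\ j\equiv r-1 \ (\mathrm{mod}\ 2)}}\binom{d}{j}k^{j}.
\]
In particular, if $k=1$, then
\[
\E[s]\le 2\sum_{i=0}^{r-1}\binom{d-1}{i},
\]
and for $r\ge2$ equality holds if and only if $P$ is a rectangular box.
\end{theorem}

For lattice polytopes and fixed $r$, one can get the order $(nk)^{r-1}$ by using surface area in place of perimeter. That approach is not exact, and it deteriorates as $r$ grows. The reason is that a $j$-dimensional face contributes to $\E[s]$ through the sum of its vertex angles rather than through its volume. For $\conv(0,e_1,\dots,e_j)$ the angle sum is at least $2^{-j}$, while the volume is $1/j!$. Theorem \ref{thm:vertices} also ignores the ambient dimension and the spacing of the coordinate values. Already in the plane, this improves the bounds $O(nk)$ and $O(n\alpha\beta^2)$ of \cite{BC}.

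\begin{cor}\label{cor:lattice}
Let $P$ have dimension $d\ge2$. If $P$ is a lattice polytope in $[0,k]^n$, then its uniformly random planar shadow has at most $2dk$ vertices in expectation. If every coordinate of every vertex is $p/q$ for integers $0\le p\le\alpha$ and $1\le q\le\beta$, then the expectation is at most $2d\alpha\beta$.
\end{cor}

The case where $r$ is proportional to $n$ is the one relevant to signal processing. Given a codebook $S\subseteq\{0,1\}^n$, call $x\in S$ recoverable if it is the only point of $\conv(S)$ with measurements $Gx$. Donoho and Tanner \cite{DT} computed the expected number of recoverable words for the full cube. No codebook has more.

\begin{cor}\label{cor:decode}
For every $S\subseteq\{0,1\}^n$, the expected number of words recoverable from $r$ Gaussian measurements is at most $2\sum_{i<r}\binom{n-1}{i}$.
\end{cor}

We next turn from vertices to volumes. By Kubota's formula, the intrinsic volume $V_j(K)$ of a compact convex set $K$ is a constant multiple of the expected volume of its uniformly random $j$-dimensional shadow. We write $K|H$ for the orthogonal projection of $K$ to a subspace $H$.

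\begin{theorem}\label{thm:volumes}
For every compact convex set $K\subseteq\R^n$ and $1\le j\le n-1$,
\[
V_j(K)\le\frac{1}{n-j}\sum_{i=1}^n V_j(K|e_i^\perp).
\]
If $\dim K>j$, then equality holds if and only if $K$ is a box with sides parallel to the axes.
\end{theorem}

Betke and McMullen \cite{BM} proved the case $j=n-1$ in 1983 and raised the problem of extending it to the other intrinsic volumes. Campi and Gronchi \cite{CG} proved the inequality for $j=1$, for $j=n-2$, and for zonoids. The general case appears as a conjecture in \cite{CG,CGG}, and we know of no earlier proof.

It is noted in \cite{BC} that random sampling is a poor way to search for large shadows of Newton polytopes. A bound on the mean only shows that a shadow with $t$ vertices is found with probability $O(n/t)$. The true probability is far smaller.

\begin{theorem}\label{thm:tail}
Let $s$ be the number of vertices of a uniformly random planar shadow of a $0/1$-polytope in $\R^n$. For all $t\ge48n$,
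\[
\Pr[s\ge t]\le 8\left(\frac{48n}{t}\right)^{\log_3(t/16)}.
\]
Conversely, for each integer $1\le\ell\le n/3$, some $0/1$-polytope in $\R^n$ has $\Pr[s\ge2^\ell]\ge2^{-54\ell^2}$.
\end{theorem}

Thus $s\le144n$ with probability at least $1-1/n$, and the worst-case tail is $\exp(-\Theta_\varepsilon(\log^2t))$ for $n^{1+\varepsilon}\le t\le2^{n/3}$. The closest earlier results are the higher moment bounds for Pareto sets of R\"oglin and Teng \cite{RT} and of Brunsch and R\"oglin \cite{BR}. For two objectives, those bounds start at the scale $n^2$ rather than $n$.

All three proofs freeze most coordinates of a Gaussian objective and let the others vary. This idea comes from the isolation lemma \cite{MVV} and its use in smoothed analysis \cite{BV,RT}. The additional ingredient here is to weight the choices of free coordinates by the Cauchy--Binet formula, which makes the estimate lossless for boxes.

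In Section \ref{sec:vertices}, we prove Theorem \ref{thm:vertices} and its corollaries. Section \ref{sec:volumes} treats volumes, and Section \ref{sec:tails} treats tails.

\section{Average Shadows for Few Coordinate Values}\label{sec:vertices}

We write $\mu_M$ for the standard Gaussian measure on a subspace $M$, and $\pi_M$ for the orthogonal projection to $M$. For subspaces $M$ and $L$, let $[M,L]$ be the factor by which $\pi_L$ scales volumes in $M$. If $M$ and $L$ have equal dimension, then $[M,L]=[M^\perp,L^\perp]$, because complementary minors of an orthogonal matrix agree up to sign.

Translate $P$ so that it lies in the $d$-dimensional subspace $E$ parallel to it. The restriction of $G$ to $E$ is again a standard Gaussian map, so in this section we take normal cones and orthogonal complements inside $E$. For a face $F$, let $\lin F$ be the subspace parallel to $F$, and abbreviate $[\lin F,L]$ to $[F,L]$. The external angle $\gamma(F)$ is the Gaussian measure of the normal cone $N(F)$ in $(\lin F)^\perp$. For a polytope $Q$ and any point $z\in Q$, the internal angle $\beta(z,Q)$ is the Gaussian measure in $\lin Q$ of the cone generated by $Q-z$. Define
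\[
a_j(P)=\sum_{\dim F=j}\gamma(F)\sum_{v\text{ vertex of }F}\beta(v,F).
\]
Then $a_0(P)=1$, and for $1\le r\le d$,
\begin{equation}\label{eq:AS}
\E[s]=2\bigl(a_{r-1}(P)+a_{r-3}(P)+a_{r-5}(P)+\cdots\bigr).
\end{equation}
For $r<d$ this is the formula of Affentranger and Schneider \cite{AS}. For $r=d$ it follows from McMullen's relations $\sum_{F\ni v}\beta(v,F)\gamma(F)=1$ and $\sum_{F\ni v}(-1)^{\dim F}\beta(v,F)\gamma(F)=0$ at each vertex $v$ \cite{McMullen}.

To bound $a_j(P)$, we first record how angles change under projection.

\begin{lem}\label{lem:contract}
Let $M$ and $L$ be subspaces of equal dimension with $[M,L]>0$, and let $C\subseteq M$ be a polyhedral cone that spans $M$. Then $[M,L]\,\mu_M(C)\le\mu_L(\pi_LC)$, and equality implies $M=L$.
\end{lem}

\begin{proof}
With $m=\dim M$, a change of variables gives
\[
\mu_L(\pi_LC)=[M,L]\,(2\pi)^{-m/2}\int_Ce^{-\|\pi_Lx\|^2/2}\,dx.
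\]
We have $\|\pi_Lx\|\le\|x\|$, and the inequality is strict outside $M\cap L$.
\end{proof}

The next lemma is the standard fact underlying regular subdivisions \cite{BS}. We will use it again in Section \ref{sec:tails}.

\begin{lem}\label{lem:tiling}
Let $Q$ be a polytope, let $\Phi$ be a linear map to a $j$-dimensional Euclidean space, and let $h$ be a vector. Consider the $j$-dimensional faces $F$ of $Q$ such that $\Phi$ is injective on $F$ and $F$ is the set of maximizers over $Q$ of $\langle h,x\rangle+\langle y,\Phi x\rangle$ for some $y$. The images of these faces under $\Phi$ have pairwise disjoint interiors.
\end{lem}

\begin{proof}
Suppose the images of $F$ and $F'$ share an interior point $\Phi x=\Phi x'$, where $x\in F$ and $x'$ is in the relative interior of $F'$. Optimality of $x$ gives $\langle h,x\rangle\ge\langle h,x'\rangle$, and optimality of $x'$ gives the reverse inequality. So $x'$ also maximizes the function defining $F$. Hence $F'\subseteq F$, and the two faces coincide because their dimensions agree.
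\end{proof}

Combining the two lemmas compares the faces of $P$ with a single fixed shadow. For a subspace $L\subseteq E$, let
\[
b(L)=\sum_z\beta(z,\pi_LP),
\]
where $z$ ranges over the distinct images of vertices of $P$. These images need not be vertices of $\pi_LP$.

\begin{lem}\label{lem:compare}
For every $j$-dimensional subspace $L\subseteq E$ with $1\le j\le d-1$,
\[
\sum_{\dim F=j}[F,L]^2\,\gamma(F)\sum_{v}\beta(v,F)\le b(L).
\]
If equality holds, then every $j$-dimensional face $F$ with $[F,L]>0$ has $\lin F=L$.
\end{lem}

\begin{proof}
Only faces with $[F,L]>0$ contribute. Let $X$ be a standard Gaussian vector in $L^\perp$. Applying Lemma \ref{lem:contract} to the normal cone and to the tangent cone gives
\begin{equation}\label{eq:two}
[F,L]\,\gamma(F)\le\Pr[X\in\pi_{L^\perp}N(F)],\qquad
[F,L]\,\beta(v,F)\le\beta(\pi_Lv,\pi_LF).
\end{equation}
Let $\mathcal F(X)$ be the set of contributing faces with $X\in\pi_{L^\perp}N(F)$. By \eqref{eq:two}, the sum in the statement is at most
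\[
\E\Bigl[\sum_{F\in\mathcal F(X)}\sum_v\beta(\pi_Lv,\pi_LF)\Bigr].
\]
Almost surely, $X$ avoids the projections of the relative boundaries of the cones $N(F)$, since those boundaries have dimension less than $d-j$. In that case each $F\in\mathcal F(X)$ is exactly the set of maximizers of $X+y$ for some $y\in L$. By Lemma \ref{lem:tiling}, the polytopes $\pi_LF$ then have disjoint interiors, and all of them lie in $\pi_LP$. Each contributing face has at most one vertex over a given point $z$. Therefore the angles at $z$ add up to at most $\beta(z,\pi_LP)$, which proves the inequality.

All quantities in \eqref{eq:two} are positive. Equality in the lemma thus forces equality in \eqref{eq:two}, and Lemma \ref{lem:contract} gives $\lin F=L$.
\end{proof}

What remains is to average over the coordinate subspaces with the correct weights.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:vertices}]
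Fix $1\le j\le d-1$. Let $u_i=\pi_Ee_i$, so that $x_i=\langle u_i,x\rangle$ for $x\in E$. For a $j$-element set $I\subseteq[n]$, let $\tau_I$ be the Gram determinant of $(u_i)_{i\in I}$ and let $L_I$ be the span of these vectors. We discard the sets with $\tau_I=0$. The numbers $\tau_I$ are the principal $j\times j$ minors of $\pi_E$, which is a projection of rank $d$. Hence
\begin{equation}\label{eq:weights}
\sum_I\tau_I=\binom dj.
\end{equation}
Let $F$ be a $j$-dimensional face, and let $B$ be an $n\times j$ matrix whose columns are an orthonormal basis of $\lin F$. The square of the minor of $B$ on the rows $I$ is $\tau_I[F,L_I]^2$. The Cauchy--Binet formula now gives $\sum_I\tau_I[F,L_I]^2=\det(B^{\intercal}B)=1$. Multiplying Lemma \ref{lem:compare} by $\tau_I$ and summing, we obtain
\begin{equation}\label{eq:master}
a_j(P)\le\sum_{|I|=j}\tau_I\,b(L_I).
\end{equation}

Next, $b(L_I)$ is the expected number of projected vertices $z$ at which a standard Gaussian vector $Y\in L_I$ points into $\pi_{L_I}P$. A projected vertex $z=\pi_{L_I}v$ is determined by the numbers $\langle u_i,z\rangle=v_i$ for $i\in I$. Suppose $Y$ points into $\pi_{L_I}P$ at $z$. If $\langle u_i,Y\rangle>0$, then $v_i$ is not the largest value of the $i$th coordinate on $P$. If $\langle u_i,Y\rangle<0$, then it is not the smallest. So almost surely at most $k$ values remain for each $v_i$, and $b(L_I)\le k^j$.

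By \eqref{eq:weights} and \eqref{eq:master}, $a_j(P)\le\binom djk^j$. Substituting in \eqref{eq:AS} proves the first bound. The second follows from $\binom dj=\binom{d-1}{j}+\binom{d-1}{j-1}$.
\end{proof}

Corollary \ref{cor:lattice} is the case $r=2$, since there are at most $\alpha\beta+1$ fractions of the stated form.

\begin{proof}[Proof of Corollary \ref{cor:decode}]
We may assume $|S|\ge2$. Let $P=\conv(S)$ and $d=\dim P$. If $r>d$, then $|S|\le2^d=2\sum_{i<r}\binom{d-1}{i}$, because some $d$ coordinates determine the points of $S$. So assume $r\le d$. If $Gx$ is not a vertex of $GP$, then $Gx=Gx'$ for some $x'\in\conv(S\setminus\{x\})$, and $x$ is not recoverable. Hence the recoverable words map to distinct vertices of $GP$, and Theorem \ref{thm:vertices} applies.
\end{proof}

\subsection{Tightness for Boxes and Zonotopes}

A $d$-dimensional rectangular box has $2^{d-j}\binom dj$ faces of dimension $j$. Each has external angle $2^{j-d}$ and vertex angle sum $1$. So $a_j=\binom dj$, and boxes attain the bound for $k=1$.

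Conversely, suppose that $k=1$ and that equality holds for some $2\le r\le d$. Put $j=r-1$. Then Lemma \ref{lem:compare} is an equality for each $L_I$. Let $F$ be a $j$-dimensional face, and suppose $u_i$ is not orthogonal to $\lin F$. The projections of $u_1,\dots,u_n$ span $\lin F$, so $i$ lies in a set $I$ for which the projections of the corresponding vectors form a basis. Then $[F,L_I]>0$, and therefore $u_i\in L_I=\lin F$. Thus each $u_i$ either lies in $\lin F$ or is orthogonal to it.

Now let $e$ be an edge. Every facet containing $e$ contains a $j$-dimensional face containing $e$. Hence $\lin e$ is the intersection of the spaces $\lin F$ over the $j$-dimensional faces $F\supseteq e$. It follows that each $u_i$ is parallel or orthogonal to $e$. Since $e$ is not orthogonal to all $u_i$, it is parallel to one of them. Any two edges are therefore parallel or orthogonal, so $P$ has exactly $d$ edge directions and they are mutually orthogonal. Each facet is parallel to $d-1$ of them, so $P$ is a box. This completes the proof of Theorem \ref{thm:vertices}.

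For fixed $k\ge2$ and fixed $r$, the bound is asymptotically tight up to a factor $2^{r-1}$. Take a connected $k$-regular graph on $n$ vertices with girth greater than $r$, and let $Z$ be the Minkowski sum of the segments $\conv(e_a,e_b)$ over its edges $ab$. This is an $(n-1)$-dimensional lattice polytope in $[0,k]^n$, and any $r$ of its generators are linearly independent. Its shadow is almost surely a zonotope with $nk/2$ generators in general position in $\R^r$. Such a zonotope has $2\sum_{i<r}\binom{nk/2-1}{i}$ vertices.

\section{Average Volumes of Shadows}\label{sec:volumes}

Let $B_\rho$ be the centered ball of radius $\rho$, and let $\kappa_p$ be the volume of the unit ball in $\R^p$. We use standard facts on intrinsic volumes from \cite{Schneider}. They are monotone and continuous, and for compact convex $Q\subseteq\R^m$ they satisfy Steiner's formula
\[
\vol(\varepsilon Q+B_\rho)=\sum_{j=0}^m\varepsilon^j\kappa_{m-j}\rho^{m-j}V_j(Q).
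\]

For a symmetric matrix $M$, let $\sigma_j(M)$ be the sum of its principal $j\times j$ minors. For a convex function $u$ on $\R^m$ that is $C^2$ away from the origin, define
\[
A_j(u,\rho)=\frac{1}{\kappa_{m-j}\rho^{m-j}}\int_{B_\rho\setminus\{0\}}\sigma_j(\nabla^2u(x))\,dx.
\]
Let $R_p$ be a random variable with density $(2\pi)^{-p/2}\kappa_p\rho^{p+1}e^{-\rho^2/2}$ on $(0,\infty)$. Since $e^{-\|x\|^2/2}=\int_{\|x\|}^\infty\rho e^{-\rho^2/2}\,d\rho$, a standard Gaussian vector $X\in\R^m$ satisfies
\begin{equation}\label{eq:layer}
(2\pi)^{j/2}\,\E[\sigma_j(\nabla^2u(X))]=\E[A_j(u,R_{m-j})].
\end{equation}
The constant on the left does not depend on $m$, which will let us pass between dimensions without loss. Our first lemma is a classical formula in Gaussian form.

\begin{lem}\label{lem:support}
Let $K\subseteq\R^n$ be a convex body whose support function $h$ is $C^2$ away from the origin. For $1\le j\le n-1$, we have $V_j(K)=(2\pi)^{j/2}\,\E[\sigma_j(\nabla^2h(X))]$.
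\end{lem}

\begin{proof}
The map $x\mapsto x+\varepsilon\nabla h(x)$ is a bijection from $B_\rho\setminus\{0\}$ to $(\varepsilon K+B_\rho)\setminus\varepsilon K$, because $\varepsilon\nabla h(x)$ is the point of $\varepsilon K$ nearest to the image of $x$. Its Jacobian is $\sum_j\varepsilon^j\sigma_j(\nabla^2h)$. Comparing coefficients with Steiner's formula gives $A_j(h,\rho)=V_j(K)$ for every $\rho$. Now apply \eqref{eq:layer}.
\end{proof}

Freezing a coordinate of a support function produces a convex function that is no longer homogeneous. For such functions the identity becomes an inequality, which plays the role of Lemma \ref{lem:tiling}. It is closely related to the Cauchy--Kubota formulas of Colesanti, Ludwig, and Mussnig \cite{CLM}, but we give a direct proof.

\begin{lem}\label{lem:hessian}
Let $u$ be a convex $C^2$ function on $\R^m$, and let $Q$ be a compact convex set containing $\nabla u(B_\rho)$. Then $A_j(u,\rho)\le V_j(Q)$ for $1\le j\le m$.
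\end{lem}

\begin{proof}
For a differentiable convex function $f$ with bounded gradient, let $Q_f$ be the closure of $\nabla f(\R^m)$. This set is convex, its interior lies in $\nabla f(\R^m)$, and its support function is $\lim_{t\to\infty}f(tx)/t$ \cite[Theorems 13.3, 23.4, and 23.5]{Rockafellar}. In particular, $Q_{f+g}=Q_f+Q_g$.

Assume first that $Q_u\subseteq Q$, and fix $\rho'>\rho$. Choose a $C^2$ function $\psi$ with $\psi(t)=t^2/2$ on $[0,\rho]$, with $\psi''>0$ everywhere, and with $\psi'(t)\to\rho'$ as $t\to\infty$. Put $q(x)=\psi(\|x\|)$. Then $\nabla^2q$ is positive definite and $Q_q=B_{\rho'}$. For $\varepsilon>0$, the gradient of $\varepsilon u+q$ is injective, so
\[
\int_{\R^m}\det(\varepsilon\nabla^2u+\nabla^2q)\,dx=\vol(\varepsilon Q_u+B_{\rho'})=\sum_{j=0}^m\varepsilon^j\kappa_{m-j}(\rho')^{m-j}V_j(Q_u).
\]
The integrand is a polynomial in $\varepsilon$. Its coefficients are nonnegative, since both Hessians are positive semidefinite, so we may compare coefficients. On $B_\rho$, the coefficient of $\varepsilon^j$ is $\sigma_j(\nabla^2u)$. Hence
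\[
\int_{B_\rho}\sigma_j(\nabla^2u)\,dx\le\kappa_{m-j}(\rho')^{m-j}V_j(Q),
\]
and we let $\rho'\to\rho$.

In general, define $\tilde u(y)=\max_{x\in B_\rho}\bigl(u(x)+\langle\nabla u(x),y-x\rangle\bigr)$. This convex function agrees with $u$ on $B_\rho$. It also satisfies $\tilde u(y+z)-\tilde u(y)\le\max_{p\in Q}\langle p,z\rangle$ for all $y$ and $z$. Its mollifications are therefore smooth convex functions with all gradients in $Q$, and their Hessians converge to $\nabla^2u$ in the interior of $B_\rho$. The first case and Fatou's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:volumes}]
By continuity, we may assume that $K$ is a convex body whose support function $h$ is $C^2$ away from the origin. For $t\ne0$, define $h_{i,t}(x)=h(x+te_i)$ on $e_i^\perp$. This is a convex $C^2$ function whose gradients lie in $K|e_i^\perp$. Its Hessian is obtained from $\nabla^2h$ by deleting row and column $i$.

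Each principal $j\times j$ minor of $\nabla^2h$ survives exactly $n-j$ of these deletions. Moreover, the $i$th coordinate of $X$ is independent of the others. Lemma \ref{lem:support} and \eqref{eq:layer} thus give
\begin{equation}\label{eq:split}
(n-j)V_j(K)=\sum_{i=1}^n\E[A_j(h_{i,T},R)],
\end{equation}
where $T$ is a standard Gaussian variable independent of $R=R_{n-1-j}$. By Lemma \ref{lem:hessian}, the $i$th term is at most $V_j(K|e_i^\perp)$.
\end{proof}

The argument applies to any family of subspaces that satisfies a Cauchy--Binet inequality.

\begin{cor}
Let $1\le j\le n-1$. Suppose that subspaces $H_i\subseteq\R^n$ with $j\le\dim H_i<n$ and weights $\alpha_i\ge0$ satisfy $\sum_i\alpha_i[M,H_i]^2\ge1$ for every $j$-dimensional subspace $M$. Then $V_j(K)\le\sum_i\alpha_iV_j(K|H_i)$ for every compact convex $K$. In particular, $V_j(K)$ is at most the total volume of the shadows of $K$ on the $j$-dimensional coordinate subspaces.
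\end{cor}

\begin{proof}
Let $W$ be a positive semidefinite matrix with eigenvalues $\lambda_a$ and a fixed orthonormal eigenbasis, and let $M_J$ be the span of the eigenvectors indexed by $J$. The Cauchy--Binet formula gives
\[
\sigma_j(\pi_HW\pi_H)=\sum_{|J|=j}[M_J,H]^2\prod_{a\in J}\lambda_a.
\]
So $\sigma_j(W)\le\sum_i\alpha_i\sigma_j(\pi_{H_i}W\pi_{H_i})$. Take $W=\nabla^2h(X)$, freeze the component of $X$ orthogonal to $H_i$, and argue as above.
\end{proof}

\subsection{Tightness for Boxes}

For a box with sides parallel to the axes, $V_j$ is the $j$th elementary symmetric polynomial of the side lengths. So equality holds in Theorem \ref{thm:volumes}.

Conversely, suppose that equality holds and $\dim K>j$. Fix $i$, and let $F$ be the face of $K$ on which $x_i$ is maximal. We claim that $V_j(F|e_i^\perp)=V_j(K|e_i^\perp)$. If not, choose a compact convex neighborhood $Q$ of $F|e_i^\perp$ in $e_i^\perp$ with $V_j(Q)<V_j(K|e_i^\perp)$. Let $K_\nu\to K$ be convex bodies whose support functions $h^\nu$ are $C^2$ away from the origin.

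If $x_\nu\to0$, then every limit point of $\nabla h^\nu(x_\nu+e_i)$ lies in $F$. Hence there is an $\eta>0$ such that $\nabla h^\nu_{i,1}(B_\eta)\subseteq Q$ for all large $\nu$. By homogeneity, $\nabla h^\nu_{i,T}(B_R)\subseteq Q$ on the event $R\le\eta T$. This event has a probability $p>0$ that does not depend on $\nu$. Apply \eqref{eq:split} to $K_\nu$, use Lemma \ref{lem:hessian} with the set $Q$ on this event, and let $\nu\to\infty$. We get
\[
(n-j)V_j(K)\le\sum_{a=1}^nV_j(K|e_a^\perp)-p\bigl(V_j(K|e_i^\perp)-V_j(Q)\bigr),
\]
which contradicts equality and proves the claim.

By Kubota's formula, the nested sets $F|e_i^\perp\subseteq K|e_i^\perp$ have shadows of equal volume on almost every $j$-dimensional subspace of $e_i^\perp$. Since $\dim(K|e_i^\perp)\ge j$, almost all of these volumes are positive, so the shadows coincide. The two sets therefore have the same support function, and $F|e_i^\perp=K|e_i^\perp$. The same holds for the face on which $x_i$ is minimal. Thus $K$ is the product of $K|e_i^\perp$ and an interval. As this is true for every $i$, the set $K$ is a box with sides parallel to the axes. This completes the proof of Theorem \ref{thm:volumes}.

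\section{Tail Bounds for Planar Shadows}\label{sec:tails}

Let $P\subseteq\R^n$ be a $0/1$-polytope, which we may assume has dimension at least $2$. Let $U$ and $V$ be the rows of $G$. For an edge $f$ of $P$, write $\vec f\in\{0,\pm1\}^n$ for the difference of its endpoints. Call $f$ \textbf{visible} if it is the set of maximizers of $U+\lambda V$ for some $\lambda\in[-1,1]$. Call it \textbf{short} if in addition $|\langle\vec f,V\rangle|\le1$. For a visible edge, almost surely
\begin{equation}\label{eq:root}
\lambda=-\langle\vec f,U\rangle/\langle\vec f,V\rangle.
\end{equation}
In particular, distinct visible edges are not parallel.

Let $N_m$ be the number of ordered $m$-tuples of short edges with linearly independent directions. Lemma \ref{lem:moment} below states that $\E[N_m]\le(3n)^m$. We first deduce the tail bound from it.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:tail}]
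Almost surely, each edge of the shadow has a single edge of $P$ as its preimage. Its outer normal is a positive multiple of $(\pm1,\lambda)$ or $(\lambda,\pm1)$ with $|\lambda|\le1$, and these four cases are equally distributed. Put $\tau=t/8\ge6n$. Then $\Pr[s\ge t]$ is at most four times the probability of having $2\tau$ or more visible edges.

As $\lambda$ increases, $\langle V,x\rangle$ increases along the maximizers of $U+\lambda V$. So the numbers $|\langle\vec f,V\rangle|$ of the visible edges sum to at most $\|V\|_1$, and at most $\|V\|_1$ visible edges are not short. A union bound over sign vectors gives
\[
\Pr[\|V\|_1\ge\tau]\le2^ne^{-\tau^2/(2n)}\le e^{-\tau}\le(6n/\tau)^{\log_3(\tau/2)}.
\]

Now let $m=1+\lfloor\log_3(\tau/2)\rfloor$. A subspace of dimension less than $m$ contains at most $3^{m-1}\le\tau/2$ vectors of $\{0,\pm1\}^n$. If there are at least $\tau$ short edges, then choosing them one at a time shows that $N_m\ge(\tau/2)^m$. By Markov's inequality, this happens with probability at most $(6n/\tau)^m\le(6n/\tau)^{\log_3(\tau/2)}$. Adding the two probabilities and multiplying by four gives the theorem.
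\end{proof}

To estimate $\E[N_m]$, we free $m$ coordinates of $U$ and apply Lemma \ref{lem:tiling} to a power of $P$.

\begin{lem}\label{lem:moment}
For every $m\ge1$, we have $\E[N_m]\le(3n)^m$.
\end{lem}

\begin{proof}
Condition on $V$. Consider the tuples $T=(f_1,\dots,f_m)$ of edges with independent directions and $0<|\langle\vec f_a,V\rangle|\le1$ for all $a$. For each one, fix an $m$-element set $I(T)\subseteq[n]$ on which the vectors $\vec f_a$ have a nonzero minor. That minor has absolute value at least $1$.

Fix a set $I$, and condition further on the coordinates of $U$ outside $I$. For $T$ with $I(T)=I$, let $\Lambda_T$ be the set of $\lambda\in[-1,1]^m$ for which some value of $U_I$ makes every $f_a$ the set of maximizers of $U+\lambda_aV$. Equation \eqref{eq:root} expresses $\lambda$ as an affine function of $U_I$ whose Jacobian has absolute value at least $1$. So the conditional probability that $T$ is counted by $N_m$ is at most $(2\pi)^{-m/2}\vol(\Lambda_T)$.

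We claim that each $\lambda$ lies in at most $m^m$ of the sets $\Lambda_T$. Apply Lemma \ref{lem:tiling} to the product $P^m$, with
\[
\Phi(x_1,\dots,x_m)=\sum_a(x_a)_I,\qquad
\langle h,x\rangle=\sum_a\langle U_{[n]\setminus I}+\lambda_aV,x_a\rangle,\qquad y=U_I.
\]
If $\lambda\in\Lambda_T$, then $f_1\times\dots\times f_m$ is one of the faces in that lemma. Its image is a parallelepiped of volume at least $1$ inside $[0,m]^I$. These parallelepipeds have disjoint interiors, which proves the claim.

It follows that $\sum_T\vol(\Lambda_T)\le(2m)^m$. Summing over $I$,
\[
\E[N_m]\le\binom nm(2\pi)^{-m/2}(2m)^m\le\left(\frac{2en}{\sqrt{2\pi}}\right)^m\le(3n)^m.\qedhere
\]
\end{proof}

\subsection{Lower Bounds from Parabolas}

For the second part of Theorem \ref{thm:tail}, we use the polytope of Kortenkamp, Richter-Gebert, Sarangarajan, and Ziegler \cite{KRSZ}. It has one vertex for each integer $0\le x<2^\ell$. That vertex lists the $\ell$ binary digits of $x$, then the $2\ell$ binary digits of $x^2$, and then zeros. A matrix $G_0$ with entries in $[0,1]$ maps it to $(a,a^2)$, where $a=x/2^\ell$. The function $(y_1,y_2)\mapsto2ay_1-y_2$ is larger at this point than at every other image of a vertex, by at least $4^{-\ell}$.

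Let $\eta=4^{-\ell}/(10\ell)$. Suppose that each of the $6\ell$ entries in the first $3\ell$ columns of $G$ is within $\eta$ of the corresponding entry of $G_0$. Then the margins change by at most $9\ell\eta<4^{-\ell}$, so the shadow has $2^\ell$ vertices. Each entry meets its condition independently with probability at least $\eta/10$. Hence
\[
\Pr[s\ge2^\ell]\ge(\eta/10)^{6\ell}\ge2^{-54\ell^2},
\]
which completes the proof of Theorem \ref{thm:tail}.

We have not determined the optimal constant in Theorem \ref{thm:vertices} for $k\ge2$, and our tail bound covers only planar shadows. We also leave open whether the cube is extremal with high probability, that is, whether the planar shadow of every $0/1$-polytope satisfies $s\le(2+o(1))n$ with probability $1-o(1)$.

\end{document}
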